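# A HARMONIC MEAN LAW FOR LEARNING AUTOMATA IN A BINARY CODED SEARCH SPACE OF ARBITRARY RESOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A team of $N$ two-action Bush–Mosteller automata can search for the minimum of a function by choosing the binary digits of its argument. This paper asks whether the team still learns when the code is made arbitrarily long. The correction factor is a constant not exceeding $1/2$, the objective $f$ is Hölder continuous, the response is the exact normalized value of $f$, and the actions are initially equiprobable. The expected average loss is shown to vanish uniformly in $N$ if and only if $1/(f-\min f)$ is not integrable. For finitely many minima of power type, it is determined up to constants, for all horizons and all large $N$, by a harmonic mean of the objective. Quadratic minima are therefore learned uniformly in dimensions one and two only. For every Lipschitz objective, a power of the response restores uniform learning.

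**Keywords:** asymptotic properties; binary coding; learning automata; quantization; random searches

## 1. INTRODUCTION

A learning automaton has finitely many actions, so a continuous problem must be quantized before it can be treated. Binary coding makes this inexpensive: each digit is assigned to a two-action automaton, and one more automaton doubles the resolution. The accuracy required is seldom known in advance. It is therefore important to know whether superfluous digits do any harm.

Najim, Poznyak and Ikonen (2002) proposed such a team, in which all automata apply the Bush–Mosteller scheme to a common normalized response (see also Najim *et al.*, 2004). Their asymptotic statements, which are not used here, concern a fixed number $N$ of automata and a decreasing correction factor. The stated rate deteriorates as $N$ grows. Their experiments on resolution use the constant factor $0.25$ and $N=2,\dots,8$, and longer codes are observed to need more iterations. This leaves open whether the team learns at any rate that does not depend on the code length.

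Schemes with a constant factor have been studied extensively for a fixed number of actions (Norman, 1972), including the time to absorption for small factors (Pemantle and Skyrms, 2004). In evolutionary computation, fitness-dependent mutation rates (Zarges, 2008) and the time needed to fix the leading bits of a long string (Kötzing and Sander, 2026) have been analyzed on particular test functions.

The closest idea is due to Engquist *et al.* (2023). They consider a diffusion in dimension $d$ with coefficient $(f-\min f)^m+\varepsilon(t)$, whose equilibrium density is proportional to the reciprocal of this coefficient. For quadratic minima and $m\ge d/2$, they obtain convergence with upper bounds on the error. The principle that a search can succeed by lingering where the objective is small, and the device of raising the objective to a power, both appear there. Their analysis rests on the explicit equilibrium, which has no known counterpart for the team.

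In this paper, the loss of the team is bounded from above and below with constants independent of $N$. In the setting of the abstract, if $f$ has finitely many global minima, all quadratic, the expected cumulative loss after $n$ steps has the exact order

$$
\min\Big\{\sqrt{\frac{n}{\log n}},\frac{2^N}{N}\Big\},\qquad
\min\Big\{\frac{n}{\log n},\frac{2^N}{N}\Big\},\qquad
\min\Big\{n,\frac{2^N}{N}\Big\}
$$

for $d=1$, $d=2$ and $d\ge3$, respectively, and all large $N$. The main tool is an inequality which separates the team into single automata, each facing an adversary. With a suitable clock, the errors caused by this separation are summable over the digits.

Section 2 describes the team. Section 3 formulates the problem and proves four lemmas. The theorem and its corollaries are in Section 4, followed by an example and the conclusions.

## 2. TEAM OF BINARY AUTOMATA

The team is specified by the following elements.

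(1) Its action at time $t\ge1$ is a string $u_t\in\{0,1\}^N$. Given the past $\mathcal F_{t-1}$, the bits are independent and $u_t^k=1$ with probability $p_t^k$. This product distribution is denoted by $\mu_{p_t}$.

(2) All automata receive the same response $\xi_t\in[0,1]$ and use the scheme

$$
p_{t+1}^k=(1-\gamma)p_t^k+\gamma\big[u_t^k+\xi_t(1-2u_t^k)\big]. \tag{1}
$$

(3) A function $\Delta$ on $\{0,1\}^N$ is given. The environment has *accuracy* $\eta$ if $|\xi_t-\Delta(u_t)|\le\eta$ for all $t$. The error may depend on $u_1,\dots,u_t$ and on an external noise independent of the random draws of the automata. The environment is *exact* if $\eta=0$.

(4) The cumulative loss and the loss function are

$$
L_n=\sum_{t=1}^n\xi_t,\qquad \Phi_n=L_n/n .
$$

A *$k$-cylinder*, or cylinder of length $k$, is the set of strings with prescribed first $k$ bits. The uniform distribution on strings is denoted by $\lambda$.

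## 3. OPTIMIZATION PROBLEM

Let $f$ be a nonconstant Hölder continuous function on $[0,1]^d$ with minimum $f^*$. Each coordinate receives $\ell$ bits, so that $N=d\ell$. The most significant bits are listed first:

$$
x_i(u)=\frac1{2^\ell-1}\sum_{m=1}^{\ell}u^{(m-1)d+i}\,2^{\ell-m},\qquad i=1,\dots,d .
$$

With $f_N^-$ and $f_N^+$ the minimum and maximum of $f$ on this grid, put

$$
\Delta_N(u)=\frac{f(x(u))-f_N^-}{1+f_N^+-f_N^-}. \tag{2}
$$

This is the limiting normalized response in Lemma 1 of Najim *et al.* (2002). The analysis applies to any $\Delta$ satisfying the first two of the following assumptions. The third is used only where indicated.

- **(H1)** $0<\gamma\le1/2$ and $0\le\Delta\le b<1$.
- **(H2)** If $u$ and $u'$ share their first $k-1$ bits, then $|\Delta(u)-\Delta(u')|\le\varepsilon_k:=Bq^{k-1}$, where $B\ge1$ and $0<q<1$.
- **(H3)** For each $z\in(0,1)$, the set $\{\Delta\le z\}$ is covered by at most $R$ cylinders of length at least $\min\{N,R^{-1}\log(1/z)\}$.

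Strings sharing their first $dm$ bits give coordinates within $2^{-m}$ of each other. Hence (2) satisfies (H1) and (H2) with $b,B,q$ independent of $N$.

Throughout, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $\gamma,b,B,q$, and on $R$ when (H3) is used. The symbol $\asymp$ means equality up to such constants. The central quantity is the harmonic mean

$$
h(y)=\Big(2^{-N}\sum_u\frac1{\Delta(u)+y}\Big)^{-1},\qquad y>0. \tag{3}
$$

It is increasing, $h(y)\ge y$, and $h(\zeta y)\ge\zeta h(y)$ for $0<\zeta\le1$.

For $z\in(0,1)$, let $K(z)$ be the largest $k\le N$ with $\varepsilon_k>z$. Then $\Delta$ oscillates by at most $z$ on each $K(z)$-cylinder, and

$$
K(z)\asymp\min\{N,\log(e/z)\}. \tag{4}
$$

For the rest of this section, fix $0<y\le(1-b)/2$, and write $K=K(y)$ and $b'=(1+b)/2$. Also fix $y_0\in(0,y]$. No constant will depend on $y$ or $y_0$.

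An environment of the team is *regular* if it has accuracy $y$ and each $\xi_t$ is a function of $u_1,\dots,u_t$ with values in $[y_0,b']$. For a single automaton, an *$\varepsilon$-adversary* is a sequence of responses $\xi_t\in[y_0,b']$, each a function of the first $t$ actions of that automaton, such that changing only the last action changes $\xi_t$ by at most $\varepsilon$. The *record* of an automaton is the sequence of its own actions and of the responses.

**Lemma 1.** *Consider a regular environment, a finite horizon and $k\le K$. For $j\le k$, let $g_j$ be a bounded nonnegative function of the record of automaton $j$. Let $W_j^-$ and $W_j^+$ be the infimum and supremum of $\mathbf E g_j$ over all $3\varepsilon_j$-adversaries, for a single automaton started at $p_1^j$. Then the team satisfies*

$$
\prod_{j\le k}W_j^-\le\mathbf E\prod_{j\le k}g_j\le\prod_{j\le k}W_j^+ .
$$

*Proof.* A partial record $\omega$ determines the current probability $p$ through (1). Put $W_j=g_j$ at the horizon and, going backwards,

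$$
W_j(\omega)=\sup\big[(1-p)W_j(\omega,0,z_0)+pW_j(\omega,1,z_1)\big].
$$

The supremum is over $z_0,z_1\in[y_0,b']$ with $|z_0-z_1|\le3\varepsilon_j$. The value at the empty record is $W_j^+$. It suffices to show that $\prod_jW_j$ is a supermartingale for the team.

Fix the past, with records $\omega^j$. The next response is then a function $\xi(u)$ of the next string. Write $F_j(\cdot,\cdot)=W_j(\omega^j,\cdot,\cdot)$.

For $v\in\{0,1\}^k$, let $Z_k(v)$ be a value of $\xi$ on the cylinder of $v$ which maximizes $\prod_{i\le k}F_i(v^i,\cdot)$. Recursively, for $v\in\{0,1\}^{j-1}$, let $Z_{j-1}(v)$ be whichever of $Z_j(v0)$, $Z_j(v1)$ makes $\prod_{i<j}F_i(v^i,\cdot)$ larger. Set

$$
Y_j=\mathbf E\prod_{i\le j}F_i\big(u^i,Z_j(u^1,\dots,u^j)\big),\qquad Y_0=1 .
$$

Both $Z_j(v0)$ and $Z_j(v1)$ are values of $\xi$ on one $(j-1)$-cylinder. They therefore differ by at most $\varepsilon_j+2y\le3\varepsilon_j$. Bounding the product of the first $j-1$ factors by its value at $Z_{j-1}$, and then averaging over the independent bit $u^j$, gives $Y_j\le Y_{j-1}W_j(\omega^j)$. Thus

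$$
\mathbf E\prod_{j\le k}F_j(u^j,\xi(u))\le Y_k\le\prod_{j\le k}W_j(\omega^j).
$$

The lower bound follows in the same way, with infima and minima. ∎

Time will be measured by the clock

$$
\theta(\xi)=-\log(1-2\gamma\xi),\qquad S_t=\sum_{i\le t}\theta(\xi_i),\qquad T(s)=\min\{t:S_t\ge s\}\quad(s>0).
$$

By (H1), $2\gamma\xi\le\theta(\xi)\le C\xi$ on $[0,b']$. Put $\theta^*=\theta(b')$.

Let $p(s)$ be the result of performing step $T(s)$ of (1) with the response reduced to the value $\xi'$ for which $\theta(\xi')=s-S_{T(s)-1}$. This is only an interpolation and does not alter the process. Since $\xi_t\ge y_0$, the time $T(s)$ is bounded, so $p^j(s)$ is a function of a finite record of automaton $j$.

**Lemma 2.** *For a single automaton facing an $\varepsilon$-adversary, put $\chi_t=p_t(1-p_t)$. Then, for $s>0$ and $r<s$,*

$$
\mathbf E\sum_{t:\;r\le S_{t-1}<s}\chi_t\le C(1+s-r), \tag{5}
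$$

$$
\big|\mathbf E\,p(s)-\tfrac12-e^{-s}(p_1-\tfrac12)\big|\le C\varepsilon. \tag{6}
$$

*Proof.* The variable $(1-\gamma)p_t+\gamma u_t$ has conditional mean $p_t$ and conditional variance $\gamma^2\chi_t$. Its distance from $p_{t+1}$ is $\gamma\xi_t$. Hence

$$
\mathbf E\{\chi_{t+1}\mid\mathcal F_{t-1}\}\le(1-\gamma^2)\chi_t+\gamma\,\mathbf E\{\xi_t\mid\mathcal F_{t-1}\}.
$$

The indices in (5) form a predictable interval, on which the responses sum to at most $(s-r+\theta^*)/(2\gamma)$. Summation gives (5).

Next, (1) can be rewritten as

$$
e^{\theta(\xi_t)}(p_{t+1}-\tfrac12)=p_t-\tfrac12+\psi(\xi_t)(u_t-p_t),\qquad
\psi(\xi)=\frac{\gamma(1-2\xi)}{1-2\gamma\xi}.
$$

With $\xi_t'=\min\{\xi_t,\theta^{-1}(s-S_{t-1})\}$, it follows that

$$
p(s)-\tfrac12=e^{-s}(p_1-\tfrac12)+\sum_{t\le T(s)}e^{S_{t-1}-s}\,\psi(\xi'_t)(u_t-p_t).
$$

Given the past, the two possible values of $\xi'_t$ differ by at most $\varepsilon$, and $\psi$ is Lipschitz on $[0,b']$. The conditional mean of $\psi(\xi'_t)(u_t-p_t)$ is thus at most $C\varepsilon\chi_t$ in absolute value. By (5), the terms with $s-i-1\le S_{t-1}<s-i$ contribute at most $C\varepsilon e^{-i}$. Summing over $i\ge0$ proves (6). ∎

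Since $\sum_j\varepsilon_j\le C$, Lemmas 1 and 2 give the following for a regular environment and any $k$-cylinder $I$ with $k\le K$:

$$
\mathbf E\,\mu_{p(s)}(I)\le C\Big(\frac{1+e^{-s}}2\Big)^k, \tag{7}
$$

$$
\mathbf E\,\mu_{p(s)}(I)\le C\,2^{-k}\qquad\text{if } s\ge K\text{ or all }p_1^j=\tfrac12 . \tag{8}
$$

The next two lemmas compare the clock with the number of steps.

**Lemma 3.** *Let $\xi_t=\Delta(u_t)+y$ and $\tau\ge1$. If all $p_1^j=1/2$, then $\mathbf E\,T(\tau)\le C\tau/h(y)$. For arbitrary initial probabilities,*

$$
\mathbf E\,T(\tau)\le C\big(\tau/h(y)+w\big),
$$

*where $w=K/y$. Under (H3) one may take $w=1/(Ky)$. In both cases $K\le Cw\,h(y)$.*

*Proof.* Write $D=\Delta+y$ and $G(p)=\sum_u\mu_p(u)/D(u)$. We first show that

$$
\mathbf E\Big\{\int_{S_{t-1}}^{S_t}G(p(s))\,ds\;\Big|\;\mathcal F_{t-1}\Big\}\ge c. \tag{9}
$$

Let $z=D(u_t)$ and $\tilde p=(1-\gamma)p_t+\gamma u_t$. Let $U$ be the union of the $K(z)$-cylinders meeting $\{D\le z\}$, so that $D\le2z$ on $U$.

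For $s\in(S_{t-1},S_t]$, each value of each bit has, under $p(s)$, at least $1-z$ times its probability under $\tilde p$. Indeed, the value just played has probability at least $\gamma$ under $\tilde p$ and loses at most $\gamma z$, while the other value gains. By (4), $(1-z)^{K(z)}\ge c$. The integral in (9) is therefore at least

$$
\frac{\theta(z)}{2z}\,c\,\mu_{\tilde p}(U)\ge c\,\mu_{\tilde p}\{D\le D(u_t)\}.
$$

Draw $u'$ from $\mu_{\tilde p}$. Given $\mathcal F_{t-1}$, the pairs $(u_t^j,u'^j)$ are independent. The outcomes $(1,0)$ and $(0,1)$ both have probability $(1-\gamma)p_t^j(1-p_t^j)$. So $(u_t,u')$ is exchangeable, and $D(u')\le D(u_t)$ with probability at least $1/2$. This proves (9).

Summing (9) over the predictable range $t\le T(\tau)$ gives

$$
\mathbf E\,T(\tau)\le C\int_0^{\tau+\theta^*}\mathbf E\,G(p(s))\,ds .
$$

On a $K$-cylinder, $D$ varies by a factor of at most 2. Thus $\mathbf E\,G(p(s))\le C/h(y)$ whenever (8) applies. This proves the first assertion, and it remains to bound the integral over $(0,K)$ by $Cw$. For $w=K/y$ this follows from $G\le1/y$, and $K\le w\,h(y)$ follows from $h(y)\ge y$.

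Under (H3) and by (4), the set $\{\Delta\le\sqrt y\}$ is covered by at most $R$ cylinders of a common length $k$, with $cK\le k\le K$. Since $(1+e^{-s})/2\le e^{-\min(s,1)/4}$, inequality (7) yields

$$
\int_0^K\mathbf E\,G(p(s))\,ds\le\frac K{\sqrt y}+\frac Cy\Big(\frac4k+Ke^{-k/4}\Big)\le\frac C{Ky}.
$$

The last step uses $K^2\sqrt y\le C$. Finally, $y/h(y)\le\sqrt y+R2^{-k}\le C/K^2$, which is the last assertion. ∎

**Lemma 4.** *There is a constant $\Lambda\ge2$ such that, for $\tau=2\Lambda K$, every regular environment and all initial probabilities,*

$$
\mathbf E\,T(\tau)\ge c\,\tau/h(y).
$$

*Proof.* Fix $s\ge\Lambda K$, $z\in[y,1)$ and a string $\alpha$ with $\Delta(\alpha)\le z$. Put $k=K(z)\le K$. The main step is the estimate

$$
P\{u_{T(s)}^j=\alpha^j\text{ for all }j\le k\}\ge c\,2^{-k}. \tag{10}
$$

The bits will be required to settle one after another. Let $t_j=T(s-j^{-2})$ and

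$$
A_j=\{u_t^j=\alpha^j\text{ for }t_j\le t\le T(s)\},\qquad
Q_j=\{\xi_t\le3\varepsilon_j\text{ for }t_{j-1}\le t\le T(s)\},
$$

where $Q_1$ is the sure event. For $j\le k$ we have $y\le z<\varepsilon_j$, so (H2) gives $A_1\cap\dots\cap A_{j-1}\subset Q_j$. By induction,

$$
\bigcap_{j\le k}(A_j\cup Q_j^c)=\bigcap_{j\le k}A_j .
$$

The event $A_j\cup Q_j^c$ depends only on the record of automaton $j$. In view of Lemma 1, we bound its probability for a single automaton facing a $3\varepsilon_j$-adversary.

*Runs.* Suppose that the automaton repeats one action from a step $\rho$ onwards, and let $r_t$ be the probability of the other action. Given the past, everything along this run is deterministic. The run lasts through step $m$ with probability $\prod_{t=\rho}^m(1-r_t)$. Summing the recursion $r_{t+1}=(1-\gamma)r_t+\gamma\xi_t$ and using $\gamma\xi_m\le r_{m+1}\le1$ gives

$$
\sum_{t=\rho}^m\xi_t-\frac1\gamma\;\le\;\sum_{t=\rho}^mr_t\;\le\;\frac{r_\rho}\gamma+\sum_{t=\rho}^{m-1}\xi_t. \tag{11}
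$$

*A bound for every $j$.* Consider the steps with $s-\Lambda\le S_{t-1}<s-1-\theta^*$. They advance the clock by at least $\Lambda-1-2\theta^*$. Choose $\Lambda$ so large that their responses must sum to at least $1+1/\gamma$. By (11), the action $1-\alpha^j$ is played at all these steps with probability at most $e^{-1}$.

Otherwise, let $\rho-1$ be the first of them at which $\alpha^j$ is played. Then $\rho\le t_1\le t_j$. Along the run of $\alpha^j$ starting at $\rho$, we have $r_t\le1-\gamma(1-b')$. By (11), the sum of the $r_t$ up to $T(s)$ is at most $(2+\Lambda)/(2\gamma)$. The run therefore lasts through $T(s)$ with probability at least $c$, and

$$
P(A_j)\ge c. \tag{12}
$$

*A bound for large $j$.* Now let $\rho$ be the first step $t>t_{j-1}$ with $\chi_t\le j^{-2}$. The steps $t_{j-1},\dots,t_j$ advance the clock by at least $(j-1)^{-2}-j^{-2}\ge j^{-3}$. On $Q_j$, each advances it by at most $C\varepsilon_j$. Since $\varepsilon_j$ decreases geometrically, $t_j-t_{j-1}\ge j^4$ on $Q_j$ as soon as $j$ exceeds a constant.

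On $Q_j\cap\{\rho>t_j\}$, the sum in (5) with $r=s-1$ is then at least $j^2$. By Markov's inequality, this event has probability at most $Cj^{-2}$.

If $\rho\le t_j$, consider the run of the more probable action at step $\rho$. Here $r_\rho\le2j^{-2}$. The responses from $\rho$ to $T(s)$, with the last one reduced to $\xi'$, sum to at most $(j-1)^{-2}/(2\gamma)$. By (11), the run is broken by step $T(s)$ with probability at most $Cj^{-2}$. If it is not broken, then either $A_j$ holds, or the repeated action is $1-\alpha^j$. In the latter case, the recursion for $r_t$ shows that $p(s)$ gives $\alpha^j$ probability at most $Cj^{-2}$.

The expected probability of $\alpha^j$ under $p(s)$ is consequently at most $P(A_j\cup Q_j^c)+Cj^{-2}$. Comparison with (6) gives

$$
P(A_j\cup Q_j^c)\ge\tfrac12\big(1-e^{-s}-Cj^{-2}\big). \tag{13}
$$

*Conclusion.* Apply Lemma 1, using (12) for a bounded number of indices and (13) for the others. Since $ke^{-s}\le Ke^{-K}\le e^{-1}$, this proves (10).

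Now sum (10) over the $k$-cylinders meeting $\{\Delta\le z\}$. On these cylinders the response is at most $3z$, so

$$
P\{\xi_{T(s)}\le3z\}\ge c\,\lambda\{\Delta+y\le z\}.
$$

This inequality is trivial for $z<y$ and for $z\ge1$. Integrating it against $z^{-2}dz$ gives $\mathbf E\{1/\xi_{T(s)}\}\ge c/h(y)$. The lemma follows, because

$$
T(\tau)\ge\int_{\tau/2}^{\tau}\frac{ds}{\theta(\xi_{T(s)})}. \qquad ∎
$$

## 4. ASYMPTOTIC PROPERTIES

**Theorem.** *Assume (H1) and (H2). Let $n\ge3$ and $\kappa=\min\{N,\log n\}$.*

*(i) Suppose that the environment is exact, all $p_1^j=1/2$, and $2^{-N}\sum_u\Delta(u)\ge a>0$. Then, with $c$ depending also on $a$,*

$$
\mathbf E\,\Phi_n\ge c\,h\Big(\frac1{n\kappa}\Big).
$$

*(ii) For all initial probabilities and every environment of accuracy $\eta$,*

$$
\mathbf E\,\Phi_n\le C\,h\Big(\eta+\frac\kappa n\Big).
$$

*(iii) If (H3) also holds, the bound in (ii) improves to*

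$$
\mathbf E\,\Phi_n\le C\,h\Big(\eta+\frac1{n\kappa}\Big).
$$

*The constants do not depend on $N$, $n$ or $\eta$.*

*Proof of (i).* Take $y=\zeta/(n\kappa)$ with $0<\zeta\le(1-b)/2$. By (4), $K\le C\kappa\log(e/\zeta)$. The constant $\zeta$ can therefore be chosen so that $2nKy\le1/4$.

Run a second team with response $\Delta+y$, drawing the actions of both teams from the same uniform variables. Let $L_n'$ be its cumulative loss. As long as the first $K$ bits of the two teams have always agreed, their responses differ by at most $2y$. By (1), so do their first $K$ probabilities. With probability at least $1-2nKy\ge3/4$, the agreement lasts through step $n$, and then

$$
L_n\ge L_n'-2ny\ge L_n'-1 .
$$

Put $\tau=nh(y)/(4C_1)$, where $C_1$ is the constant in the first assertion of Lemma 3. If $\tau\ge1$, Markov's inequality shows that the second team has $T(\tau)\le n$, and hence $L_n'\ge c\tau$, with probability at least $3/4$. In that case $\mathbf EL_n\ge(c\tau-1)/2$.

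Thus $nh(y)\le C(1+\mathbf EL_n)$, whether or not $\tau\ge1$. Since $\mathbf EL_n\ge\mathbf E\xi_1\ge a$ and $h(y)\ge\zeta h(1/(n\kappa))$, assertion (i) follows.

*Proof of (ii) and (iii).* Let $y$ be the argument of $h$ in the assertion. We may suppose $y\le(1-b)/2$, since otherwise $\Phi_n\le1\le Ch(y)$.

Condition on the external noise. Replace the response by $\max\{\xi_t,y_0\}$ for $t\le n$, and by $\Delta(u_t)+y$ for $t>n$. The new environment is regular. Its expected loss up to time $n$ is a finite sum of terms continuous in $y_0$, and tends to the original one as $y_0\to0$. It therefore suffices to treat the new environment.

With $\tau$ as in Lemma 4, define

$$
\sigma_0=0,\qquad \sigma_i=\min\{t:S_t-S_{\sigma_{i-1}}\ge\tau\},\qquad M=\min\{i:\sigma_i\ge n\}.
$$

The event $\{i\le M\}$ is known at time $\sigma_{i-1}$. Given the past at that time, the environment is again regular. Lemma 4 thus gives

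$$
\mathbf E\sigma_M\ge c\,\tau\,\mathbf EM/h(y).
$$

Lemma 3, applied from time $n$, gives

$$
\mathbf E\sigma_M\le n+C\big(\tau/h(y)+w\big).
$$

Moreover, $L_n\le M(\tau+\theta^*)/(2\gamma)$ and $\tau=2\Lambda K\le Cw\,h(y)$. Together these inequalities yield

$$
\mathbf EL_n\le C(n+w)\,h(y).
$$

It remains to check that $w\le Cn$. In (ii), $y\ge\kappa/n\ge1/n$, so $K\le C\kappa$ and $w=K/y\le Cn$. In (iii), $w=1/(Ky)$. If $y\ge1/n$, then $w\le n$. Otherwise $K\ge c\kappa$ by (4), and $y\ge1/(n\kappa)$ gives $w\le Cn$. ∎

**Remark.** The dependence on $\eta$ in (iii) cannot be improved. For $\eta\le(1-b)/2$, the response $\Delta(u_t)+\eta$ has accuracy $\eta$, and (i) applied to $\Delta+\eta$ gives the matching lower bound.

In the corollaries, $f$ is as in Section 3, $\gamma\in(0,1/2]$ is fixed, and constants may depend on $f$ and $\gamma$. In the first two, the response is exactly (2) and all $p_1^j=1/2$.

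**Corollary 1** *(integral test).*

$$
\lim_{n\to\infty}\sup_N\mathbf E\,\Phi_n=0\quad\Longleftrightarrow\quad\int_{[0,1]^d}\frac{dx}{f(x)-f^*}=\infty .
$$

*Proof.* Write $h_N$ for (3) with $\Delta=\Delta_N$, and put $\Delta_\infty=(f-f^*)/(1+\max f-f^*)$. By convergence of Riemann sums, for each $y>0$,

$$
h_N(y)\to h_\infty(y):=\Big(\int\frac{dx}{\Delta_\infty+y}\Big)^{-1}.
$$

Likewise, the mean of $\Delta_N$ has a positive limit. If the integral is finite, part (i) gives $\liminf_N\mathbf E\Phi_n\ge c\,h_\infty(0+)>0$ for every $n\ge3$.

If it is infinite, fix $\delta>0$ and choose $y$ with $h_\infty(y)<\delta$. Then $h_N(y)<\delta$ for all $N$ beyond some $N_1$. For $N\le N_1$, we have $h_N(y')\le2^{N_1}y'$, because $\Delta_N$ has a zero. Hence $\sup_Nh_N(y')\to0$ as $y'\to0$. Part (ii) completes the proof, since $\kappa/n\le(\log n)/n$. ∎

**Corollary 2** *(exact order of the loss). Suppose that the set $X^*$ of global minimizers is finite and that $f(x)-f^*\asymp\operatorname{dist}(x,X^*)^\beta$ for some $\beta>0$. Put $\nu=d/\beta$. Then, for all $n\ge3$ and all $N\ge N_0(f)$,*

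$$
\mathbf E\,L_n\asymp\min\Big\{r(n),\frac{2^N}N\Big\},\qquad
r(n)=\begin{cases}n^{\nu}(\log n)^{\nu-1},&\nu<1,\\ n/\log n,&\nu=1,\\ n,&\nu>1.\end{cases} \tag{14}
$$

*Proof.* Let $z\in(0,1)$ and $m=\min\{\ell,\lceil\beta^{-1}\log_2(1/z)\rceil\}$. Since $f_N^--f^*\le C2^{-\ell\beta}$, the points with $\Delta_N\le z$ lie within distance $C2^{-m}$ of $X^*$. They meet a bounded number of $dm$-cylinders. This proves (H3) uniformly in $N$, and also the upper bound in

$$
\lambda\{\Delta_N\le z\}\asymp z^\nu+2^{-N}.
$$

The lower bound holds because the set contains a grid minimizer and all grid points within distance $cz^{1/\beta}$ of $X^*$.

Consequently, for $y\le1/3$,

$$
\frac1{h(y)}=\int_0^\infty\frac{\lambda\{\Delta_N\le z\}}{(z+y)^2}\,dz\asymp\frac{2^{-N}}y+
\begin{cases}y^{\nu-1},&\nu<1,\\ \log(1/y),&\nu=1,\\ 1,&\nu>1.\end{cases}
$$

Parts (i) and (iii) now give $\mathbf EL_n\asymp\min\{\tilde r,2^N/\kappa\}$, where $\tilde r=n^\nu\kappa^{\nu-1}$ if $\nu<1$, and $\tilde r=r(n)$ otherwise.

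This agrees with (14). If $n\le2^{N/2}$, both minima have order $r(n)$. If $\log n\ge2N/\min(\nu,1)$, both have order $2^N/N$. In between, $\kappa\asymp N\asymp\log n$. ∎

When the integral test fails, the power device of Engquist *et al.* (2023) can be applied to the response.

**Corollary 3** *(modified response). Let $f$ be Lipschitz and let $\xi_t=\Delta_N(u_t)^{2d}$. Then, for all $N$, all $n\ge3$ and all initial probabilities,*

$$
\frac1n\sum_{t=1}^n\mathbf E\,\Delta_N(u_t)\le C\Big(\frac{\log n}n\Big)^{1/(4d)} .
$$

*Proof.* The function $\Delta=\Delta_N^{2d}$ satisfies (H1) and (H2) uniformly in $N$. Counting grid points near a grid minimizer gives $\lambda\{\Delta_N\le z\}\ge cz^d$ for $z\le1$. Hence

$$
h(y)\le\frac{2y}{\lambda\{\Delta\le y\}}\le C\sqrt y,\qquad y\le1 .
$$

Part (ii) and Jensen's inequality give the result. ∎

## 5. EXAMPLE

The test function of Najim *et al.* (2002) is

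$$
f(x)=\cos x+\sin\frac x2+\frac12\sin\frac x4,\qquad 1.5\le x\le19.5 .
$$

Since $f(3\pi)<-1.6$, every global minimizer satisfies $\cos x<-0.1$ and $\sin(x/2)<-0.1$. Such a point is interior, and $f''>0.1+0.025-1/32>0$ there. After rescaling the interval, Corollary 2 applies with $d=1$, $\beta=2$ and their value $\gamma=0.25$. With the exact response and equiprobable initial actions,

$$
\mathbf E\,L_n\asymp\min\Big\{\sqrt{\frac n{\log n}},\ \frac{2^N}N\Big\}
$$

for all large $N$.

The expected cumulative loss reaches its final order $2^N/N$ only when $n$ is of order $4^N/N$. This agrees qualitatively with the growth of the running time observed in their noisy experiments. Before that time, $\mathbf E\Phi_n\asymp(n\log n)^{-1/2}$ regardless of the code length. At any given horizon, additional digits therefore cost at most a constant factor beyond this rate.

In contrast, for a function of three variables with a single global minimum of quadratic type, $\mathbf E\Phi_n$ stays above a positive constant for all $3\le n\le2^N/N$.

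## 6. CONCLUSIONS

For a Hölder objective, the exact normalized response, equiprobable initial actions and a constant correction factor at most $1/2$, the binary coded team learns uniformly in the resolution precisely when $1/(f-f^*)$ is not integrable. Under the covering assumption (H3), its expected loss function has the order of the harmonic mean of $\Delta+1/(n\min\{N,\log n\})$.

The upper bounds tolerate arbitrary bounded errors in the response. The estimation of the normalization from observations with unbounded noise is not covered, and the dependence of the constants on $\gamma$ has not been determined. Without (H3), the arguments of $h$ in the upper and lower bounds for the exact response differ by the factor $\kappa^2$.

## 7. REFERENCES

Engquist, B., K. Ren and Y. Yang (2023). Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370.

Kötzing, T. and J. Sander (2026). Anytime analysis on BinVal: Adaptive parameters help. arXiv:2604.06976.

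Najim, K., A. S. Poznyak and E. Ikonen (2002). Learning automata-based optimization in a binary coded search space. *15th IFAC Triennial World Congress*. Barcelona.

Najim, K., A. S. Poznyak and E. Ikonen (2004). Optimization based on a team of automata with binary outputs. *Automatica* **40**, 1349–1359.

Norman, M. F. (1972). *Markov Processes and Learning Models*. Academic Press. New York.

Pemantle, R. and B. Skyrms (2004). Time to absorption in discounted reinforcement models. *Stochastic Processes and their Applications* **109**, 1–12.

Zarges, C. (2008). Rigorous runtime analysis of inversely fitness proportional mutation rates. In: *Parallel Problem Solving from Nature, PPSN X*. Springer. Berlin.
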